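# The Limits of Preprocessing for Active Learning of Large-Margin Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The active learner ALuMA of Gonen, Sabato and Shalev-Shwartz can be preceded by a map that changes the representation of the pool. It then competes with the optimal label complexity of the new pool. We show that no map brings this benchmark close to the label complexity that is achievable under a margin promise. We construct a pool of $m$ points in dimension $O(\log m)$ whose large-margin labelings can be identified with $O(\log m)$ queries. Yet every representation that keeps these labelings separable has optimal label complexity $(1-o(1))m$. The bound is unconditional, and allows non-linear, pool-dependent maps into any dimension. The gap remains exponential for randomized maps, and when the margin promise is much weaker than the margin that must be preserved. We also prove a matching upper bound. For classes of margin-$\gamma$ labelings that can be learned with $q\ge 32/\gamma^2$ queries, the best representation has label complexity $(\gamma^2q)^{\Theta(1/\gamma^2)}$ in the worst case.

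## 1. Introduction

A pool-based active learner sees $m$ unlabeled examples and tries to recover all their labels while paying for only a few. For halfspaces, the number of labels needed depends strongly on the pool $X$. Gonen et al. (2011) therefore measure a learner against $\mathrm{OPT}(X)$, the worst-case number of queries of the best learner for $X$. If the target has margin $\gamma$ in $\mathbb R^d$, their efficient algorithm ALuMA uses $O(d\ln(2/\gamma))\cdot\mathrm{OPT}(X)$ labels.

The benchmark $\mathrm{OPT}(X)$ takes every halfspace into account, including those with a tiny margin. It can be far larger than $\mathrm{OPT}_\gamma(X)$, the number of queries needed when a margin of $\gamma$ is promised. Gonen et al. ask whether one can compete with a relaxed benchmark of this kind.

Their paper contains a natural tool for the task. Its preprocessing step replaces $X$ by a pool $\bar X$ on which large-margin labelings remain separable, and the guarantee of ALuMA then refers to $\mathrm{OPT}(\bar X)$. Such a map may discard labelings with a small margin, and this can help a great deal.

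**Example 1** *Following Dasgupta (2005), place $m$ evenly spaced points on a small circle on the unit sphere of $\mathbb R^3$. Any one of them can be cut off by a halfspace, so $\mathrm{OPT}(X)=m$. If the circle has diameter less than $2\gamma$, every margin-$\gamma$ labeling is constant. We may then map the whole pool to one point, and get $\mathrm{OPT}(\bar X)=1$.*

One might hope that a good enough map, perhaps a kernel tailored to the pool, always makes $\mathrm{OPT}(\bar X)$ comparable to $\mathrm{OPT}_\gamma(X)$. We show that this is false. The obstacle is that separators can be averaged, as the next example illustrates.

**Example 2** *Take two "address" examples and two "memory" examples, and allow four labelings. The address labels are arbitrary. If they agree, only the first memory example is positive, and otherwise only the second is. In any representation, walk along the segment from a separator with address $(+,+)$ to one with address $(-,-)$. The memory labels do not change. On the way, possibly after a small perturbation, we meet the address $(+,-)$ or $(-,+)$. So every representation admits a labeling whose address points to the wrong memory example.*

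We amplify this effect until an address says almost nothing about which of nearly $m$ memory examples is positive. We also build a pool on which the margin alone forces the address to point to the right one. The result is a pool with $\mathrm{OPT}_\gamma(X)=O(\log m)$ on which the guarantee of ALuMA is vacuous after any preprocessing. On the same pool, CAL (Cohn et al., 1994) queries almost every label for some margin-$\gamma$ target, whatever kernel it uses.

The address–memory layout comes from the octahedron example of Gonen et al. (2011), in which each memory example has a single address. The journal version (Gonen et al., 2013) proves lower bounds on the approximation factor of greedy selection. Those bounds concern a fixed representation, as do the hard pools of Dasgupta (2005). Kane et al. (2017) and Hopkins et al. (2020) overcome hard pools by allowing stronger queries. Here the queries stay the same and the representation is free.

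Known limits on embedding a class into halfspaces concern the dimension or the margin (Ben-David et al., 2002; Forster, 2002; Alon et al., 2016). Since $\mathrm{OPT}(\bar X)$ is at least the rank of $\bar X$, they yield query lower bounds for classes that have no low-dimensional representation. Our class already consists of large-margin halfspaces in dimension $O(\log m)$, so no bound on the dimension can give more than $O(\log m)$. The closest result in spirit is that of Chase et al. (2024), who show that embedding a class into a lopsided class can raise its VC dimension exponentially. In our example the VC dimension need not exceed $O(\log m)$, and it is the label complexity that must grow. Our basic counting tool is due to Lawrence (1983).

Section 2 defines the problem and Section 3 lists the results. Section 4 presents the main pool, and Section 5 sketches its analysis. Section 6 treats randomized maps and slack in the margin, and Section 7 treats general classes. Full proofs are in Appendices A–C.

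## 2. Formal Problem Statement

A pool is a sequence $X=(x_1,\dots,x_m)$ of vectors. A labeling $L:[m]\to\{\pm1\}$ is *separable* if some $w$ satisfies $L(i)\langle w,x_i\rangle>0$ for all $i$. Let $\mathcal H(X)$ be the set of separable labelings. If $X$ lies in the unit ball, let $\mathcal H_\gamma(X)$ be the set of labelings for which some $w$ with $\|w\|\le1$ satisfies $L(i)\langle w,x_i\rangle\ge\gamma$ for all $i$.

For a class $\mathcal C$ of labelings, let $Q(\mathcal C)$ be the least worst-case number of label queries with which a deterministic learner identifies every member of $\mathcal C$. Define
$$\mathrm{OPT}(X)=Q(\mathcal H(X)),\qquad \mathrm{OPT}_\gamma(X)=Q(\mathcal H_\gamma(X)).$$
The relaxed benchmark of Gonen et al. (2011) also tolerates a small failure probability. It is thus at most $\mathrm{OPT}_\gamma(X)$, and our separations apply to it as well.

A *representation* of $\mathcal C$ is a pool $\bar X=(\bar x_1,\dots,\bar x_m)$ with $\mathcal C\subseteq\mathcal H(\bar X)$. We place no restriction on its dimension, its margin, or the time needed to compute it. Kernels are included, because $m$ vectors in a Hilbert space span a Euclidean space. The best benchmark that preprocessing can offer is
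$$\mathrm{LIN}(\mathcal C)=\min\{\mathrm{OPT}(\bar X):\bar X\text{ is a representation of }\mathcal C\}.$$

A *neighbor* of $L$ is a labeling that differs from $L$ on exactly one example. If a class contains $M$ neighbors of some $L$, then answering all queries according to $L$ forces at least $M-1$ queries. If the class also contains $L$, then a learner that is always correct makes at least $M$ queries on the target $L$.

All our lower bounds are obtained in this way. Up to a constant factor they also hold for randomized learners with success probability $2/3$, since a deterministic learner with $q$ queries is correct on at most $q+1$ of the neighbors.

## 3. Main results

Our first theorem gives a pool that is easy under the margin promise, and almost as hard as possible in every representation.

**Theorem 1** *For all sufficiently large $m$, there are a pool $X$ of $m$ points in the unit ball of dimension $O(\log m)$ and a margin $\gamma=\Theta(1/\sqrt{\log m})$ such that:*

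1. *$\mathrm{OPT}_\gamma(X)=O(\log m)$.*
2. *For every representation $\bar X$ of $\mathcal H_\gamma(X)$, some $L\in\mathcal H_\gamma(X)$ has at least $(1-o(1))m$ neighbors in $\mathcal H(\bar X)$. In particular, $\mathrm{OPT}(\bar X)\ge(1-o(1))m$.*

The preprocessing of Gonen et al. (2011, Theorem 3) is randomized, and preserves each labeling only with high probability. This freedom does not remove the obstacle, even if a small success probability is accepted.

**Theorem 2** *For all sufficiently large $m$ and every integer $1\le r\le\ln m$, there are a pool $X$ of $m$ points in the unit ball of dimension $O(r\log m)$ and a margin $\gamma=\Theta(1/\sqrt{r\log m})$ such that:*

1. *$\mathrm{OPT}_\gamma(X)=O(r\log m)$.*
2. *For every random pool $\bar X$ of $m$ points and every integer $K\ge1$, some $L\in\mathcal H_\gamma(X)$ satisfies*
$$\mathbb P\big[L\in\mathcal H(\bar X)\text{ and }\mathrm{OPT}(\bar X)<K\big]\le\sqrt{3K/m^{1-8/r}}.$$

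For $r=\lfloor\ln m\rfloor$ we get $\mathrm{OPT}_\gamma(X)=O(\log^2m)$, and the probability is $O(\sqrt{K/m})$.

The pools in these two theorems depend on the exact value of $\gamma$. The next theorem shows that the phenomenon does not. The map need only preserve margin $\gamma$, while the competing learner is promised only $\gamma/s$.

**Theorem 3** *For all integers $\ell,s\ge1$, there is a pool $X$ of $m=2^\ell+O(s^2\ell^3)$ points in the unit ball of $\mathbb R^{3\ell+1}$ such that, for $\gamma=1/(12s\ell^3)$,*
$$\mathrm{OPT}_{\gamma/s}(X)\le2\ell+2\qquad\text{and}\qquad\mathrm{LIN}(\mathcal H_\gamma(X))\ge(3/2)^\ell-1.$$

For every $s\le2^{\ell/3}$, this is a gap between $O(\log m)$ and $\Omega(m^{0.58})$.

Finally, we determine how large the gap can be.

**Theorem 4**

1. *Every non-empty class satisfies $\mathrm{LIN}(\mathcal C)=O(|\mathcal C|^7)$. Hence $Q(\mathcal C)\le q$ implies $\mathrm{LIN}(\mathcal C)=O(2^{7q})$. If also $\mathcal C\subseteq\mathcal H_\gamma(X)$ for some $X$, and $q\ge1/\gamma^2$, then*
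$$\mathrm{LIN}(\mathcal C)=O\big((e\gamma^2q)^{7/\gamma^2}\big).$$
2. *For every $\gamma\in(0,1/5]$ and $q\ge32/\gamma^2$, there are a pool $X$ and a class $\mathcal C\subseteq\mathcal H_\gamma(X)$ with $Q(\mathcal C)\le q$ and*
$$\mathrm{LIN}(\mathcal C)\ge(\gamma^2q)^{1/(200\gamma^2)}.$$

Item (1) shows that Theorem 1 is optimal, up to constants, in both the number of queries and the margin. Indeed, a lower bound of $m^{\Omega(1)}$ on $\mathrm{LIN}$ requires $Q(\mathcal C)=\Omega(\log m)$. If $Q(\mathcal C)=O(\log m)$, it also requires $1/\gamma^2=\Omega(\log m)$.

## 4. The parity pool

Each of our constructions has $a$ *address* examples, a set of *memory* examples indexed by a set $T$, and possibly some *fixed* examples. For $u\in\{\pm1\}^a$ and $t\in T$, the labeling $L_{u,t}$ gives the labels $u$ to the address examples. It gives $+1$ to the fixed examples and to memory example $t$, and $-1$ to the other memory examples. The labeling $L_{u,\emptyset}$ is the same, except that all memory examples are negative. Thus each $L_{u,t}$ is a neighbor of $L_{u,\emptyset}$.

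Let $2\le\ell\le a$, let $R_1,\dots,R_\ell\subseteq[a]$, and define $f:\{\pm1\}^a\to\{\pm1\}^\ell$ by
$$f(u)_h=\prod_{j\in R_h}u_j.$$
Let $T\subseteq\{\pm1\}^\ell$ satisfy $\langle t,t'\rangle\le\ell/2$ for distinct $t,t'\in T$. A greedy choice achieves any size up to $e^{\ell/8}$, since by Hoeffding's inequality each chosen vector rules out at most an $e^{-\ell/8}$ fraction of the cube.

We describe each example by a linear form in $v=(b,y,z)\in\mathbb R\times\mathbb R^a\times\mathbb R^\ell$.

1. *Addresses:* $y_j$, for $j\in[a]$.
2. *Memory:* $4\langle t,z\rangle/\sqrt\ell-3b$, for $t\in T$.
3. *Anchor (fixed):* $b$.
4. *Checks (fixed):* $b+c_{h,\sigma}(v)/(2a^2)$, for $h\in[\ell]$ and $\sigma\in\{\pm1\}^{R_h}$, where
$$c_{h,\sigma}(v)=(|R_h|-1)b-\sum_{j\in R_h}\sigma_jy_j+\sqrt\ell\,z_h\prod_{j\in R_h}\sigma_j.$$

The form $c_{h,\sigma}$ has norm at most $2a$, so the forms in the list have norm at most $5$. The pool $X$ consists of their coefficient vectors divided by $5$, and we set $\gamma=1/(5\sqrt{a+2})$.

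**Lemma 5** *The class $\mathcal H_\gamma(X)$ contains $L_{u,\emptyset}$ for every $u$, and contains $L_{u,f(u)}$ whenever $f(u)\in T$. Moreover, $\mathrm{OPT}_\gamma(X)\le a+2$.*

## 5. Proof outline

We sketch the proof of Theorem 1, whose details are in Appendix A.

Lemma 5 is an accounting of the norm. A margin-$\gamma$ separator that makes the anchor and a memory example $t$ positive has no norm to spare, and this determines it exactly. The checks then force $t=f(u)$. So the learner reads the address and queries one memory example.

Now fix any representation. The separators that select memory example $t$ form a convex cone. Their values on the address examples form a convex set $P_t\subseteq\mathbb R^a$, which meets the orthant of every $u\in f^{-1}(t)$.

These addresses are only a $2^{-\ell}$ fraction of the cube. However, for suitable parities they shatter almost every subset of $[a]$. A convex set meets at least as many closed orthants as there are sets shattered by its sign patterns. Hence each $P_t$ meets almost every orthant, and some orthant $u$ meets almost every $P_t$. A perturbation then shows that almost all the labelings $L_{u,t}$ are separable.

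## 6. Handling randomized maps and slack in the margin

A randomized map may preserve only an arbitrary part of $f^{-1}(t)$. For Theorem 2 we take the $R_h$ to be disjoint blocks of size $r$. We then show that every dense subset of $f^{-1}(t)$ still shatters many sets (Appendix B.1).

For Theorem 3 we use $\ell$ copies of the address pair of Example 2, and replace the accounting of the norm by a robust device. Join the anchor to another example by a chain of closely spaced examples. A separator with even a small margin cannot cross the chain, so the chain enforces a linear inequality on the separator. We use such inequalities to confine three coordinates to a tetrahedron whose vertices form the truth table of a parity (Appendix B.2).

## 7. General classes

The upper bound in Theorem 4 comes from the following representation of a class of $N\ge2$ labelings.

1. Merge examples on which every labeling in the class takes equal values.
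2. Split the remaining examples into at most $N+1$ parts, to be placed in orthogonal subspaces. On each part, any two labelings are either equal up to sign, or both agree and disagree often.
3. On each part, list the labelings up to sign as $c_1,c_2,\dots$, and order the examples at random. Map the $i$'th example to $(c_j(i)N^{2ij})_j$.

On each part, any halfspace follows the labelings $\pm c_j$ on a few intervals, and binary search finds these intervals (Appendix C.1).

For the lower bound, we keep the margin large by using addresses with few positive labels. These are too sparse for a count of all orthants to help. Instead, a fixed-point argument forces each $P_t$ to meet one of a short list of orthants (Appendix C.2).

## 8. Discussion

A margin promise can save exponentially more labels than any change of representation can express. The open problem of Gonen et al. (2011) therefore cannot be solved by improving the preprocessing and then invoking a guarantee relative to $\mathrm{OPT}(\bar X)$, even one with approximation factor $1$. Our lower bounds use only positive combinations of separators. They thus apply to the sign patterns of any convex set of real-valued predictors.

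The results concern the benchmark, and learners that must be correct for every halfspace on $\bar X$. They do not rule out a learner that stops early by using the promise, and they are not computational lower bounds. They also assume one point per example, as in any kernel and in the preprocessing of Gonen et al.

In item (2) of Theorem 4, the class is a proper subset of $\mathcal H_\gamma(X)$. For the full class, Theorem 1 matches the upper bound when $q=\Theta(1/\gamma^2)$. The correct bound for the full class when $q$ is much larger remains open.

## Appendix A. Analysis of the Parity Pool

### A.1 Convex Sets Meet Many Orthants

For $u\in\{\pm1\}^a$, let $O_u=\{y\in\mathbb R^a:u_jy_j\ge0\text{ for all }j\}$ be the closed orthant of $u$. A set $F\subseteq\{\pm1\}^a$ *shatters* $S\subseteq[a]$ if its restriction to $S$ is all of $\{\pm1\}^S$. Let $\mathrm{sh}(F)$ be the family of sets that $F$ shatters. The following lemma is a form of the lopsidedness of convex sets (Lawrence, 1983), and we include a proof for completeness.

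**Lemma 6** *If a convex set $P\subseteq\mathbb R^a$ meets $O_u$ for every $u\in F$, then it meets at least $|\mathrm{sh}(F)|$ closed orthants.*

**Proof** Let $o(P)$ be the number of closed orthants that $P$ meets. Let $n(P)$ be the number of sets $S\subseteq[a]$ on which some point of $P$ vanishes. We show by induction on $a$ that $o(P)=n(P)$ for every convex $P$. For $a=0$, both are $1$ if $P$ is non-empty and $0$ otherwise.

Let $P'$ and $P''$ be the projections of $P$ and of $P\cap\{y_a=0\}$ onto the first $a-1$ coordinates. For $u'\in\{\pm1\}^{a-1}$, the set $P$ meets at least one of $O_{(u',1)}$ and $O_{(u',-1)}$ exactly when $P'$ meets $O_{u'}$. By convexity, it meets both exactly when $P''$ meets $O_{u'}$. Thus $o(P)=o(P')+o(P'')$. Splitting according to whether $a\in S$ gives $n(P)=n(P')+n(P'')$, which completes the induction.

If $S\in\mathrm{sh}(F)$, the projection of $P$ onto $\mathbb R^S$ meets all $2^{|S|}$ closed orthants. By the identity just proved, this projection contains the origin. Hence $o(P)=n(P)\ge|\mathrm{sh}(F)|$. ∎

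Let $\bar X$ be any pool whose examples are divided as in Section 4. Let $\Phi(w)\in\mathbb R^a$ be the vector of inner products of $w$ with the address examples. Let $W_t$ be the set of vectors $w$ that are strictly positive on the fixed examples and on memory example $t$, and strictly negative on the other memory examples. It is open and convex. Define
$$P_t=\Phi(W_t),\qquad F_t=\{u:L_{u,t}\in\mathcal H(\bar X)\}.$$
Then $P_t$ is convex and meets the interior of $O_u$ for each $u\in F_t$.

The address examples may be linearly dependent, so the passage from closed orthants to labelings needs an argument.

**Lemma 7** *Suppose that $\mathcal H(\bar X)\ne\emptyset$, and that $O_u$ meets $P_t$ for every $t\in T'$. Then there is a $u'$ such that $L_{u',t}\in\mathcal H(\bar X)$ for every $t\in T'$. If some separable labeling has address $u$, we may take $u'=u$.*

**Proof** For $t\in T'$, choose $w_t\in W_t$ with $\Phi(w_t)\in O_u$, and let $\bar w=\sum_{t\in T'}w_t$. Let $w_0$ separate some labeling, so that $\Phi(w_0)$ has no zero coordinate. For small $\epsilon>0$, each vector $w'_t=w_t+\epsilon\bar w+\epsilon^2w_0$ lies in $W_t$.

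Fix $j\in[a]$. If $\Phi_j(\bar w)\ne0$, then $u_j\Phi_j(\bar w)>0$, and for small $\epsilon$ every $\Phi_j(w'_t)$ has sign $u_j$. Otherwise all the $\Phi_j(w_t)$ vanish, and every $\Phi_j(w'_t)$ has the sign of $\Phi_j(w_0)$. So all the $w'_t$ have the same address. It equals $u$ if $w_0$ has address $u$. ∎

**Corollary 8** *Let $M=2^{-a}\sum_{t\in T}|\mathrm{sh}(F_t)|$. Then $\mathrm{OPT}(\bar X)\ge M-1$. If every $L_{u,\emptyset}$ is separable on $\bar X$, then one of them has at least $M$ neighbors in $\mathcal H(\bar X)$.*

**Proof** We may assume $M>0$, so $\mathcal H(\bar X)\neq\emptyset$. By Lemma 6 and averaging, some $O_u$ meets at least $M$ of the sets $P_t$. Lemma 7 gives at least $M$ separable neighbors of $L_{u',\emptyset}$. ∎

### A.2 The Margin Forces the Right Memory Example

**Proof of Lemma 5** By our scaling, a labeling has margin $\gamma$ exactly when some $v$ with $\|v\|^2\le a+2$ gives every form the correct sign and absolute value at least $1$.

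Let $t=f(u)\in T$, and take $v=(1,u,t/\sqrt\ell)$. The anchor and memory form $t$ equal $1$, and the address forms equal $u_j$. Every other memory form is at most $2-3=-1$. For the checks,
$$c_{h,\sigma}(v)=|R_h|-1-\sum_{j\in R_h}\sigma_ju_j+t_h\prod_{j\in R_h}\sigma_j.\tag{1}$$
If $\sigma=u|_{R_h}$, this is $0$. Otherwise the sum is at most $|R_h|-2$, and (1) is non-negative. So every check is at least $1$, and $L_{u,t}\in\mathcal H_\gamma(X)$.

For $L_{u,\emptyset}$, take $v=(\sqrt2,u,0)$. The memory forms equal $-3\sqrt2$. Also $c_{h,\sigma}(v)\ge-\sqrt2$, so each check is at least $\sqrt2(1-1/(2a^2))\ge1$.

It remains to describe the learner. Let $v$ witness that the target has margin $\gamma$. The learner first queries the anchor. Since $\mathcal H_\gamma(X)$ is closed under negation, we may assume that the answer is positive, so $b\ge1$. Each check differs from $b$ by at most $\sqrt{a+2}/a<2$. It is therefore larger than $-1$, and hence at least $1$.

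Next the learner queries the address $u$. Suppose that memory example $t$ is positive. Then
$$\|z\|\ge\langle t,z\rangle/\sqrt\ell\ge(1+3b)/4\ge1.$$
We also have $b\ge1$, $|y_j|\ge1$ for all $j$, and $\|v\|^2\le a+2$. All these inequalities must be tight, so $v=(1,u,t/\sqrt\ell)$.

Since $b=1$, every $c_{h,\sigma}(v)$ is non-negative. Taking $\sigma=u|_{R_h}$ in (1) gives $t_hf(u)_h\ge1$ for each $h$, so $t=f(u)$. Only memory example $f(u)$ can be positive, and at most one more query determines the labeling. ∎

### A.3 Choosing the Parities

**Proof of Theorem 1** Let $k=\lceil(\ln m)/5\rceil$, $\ell=40k$ and $a=160k$. Draw a uniform matrix $B\in\mathbb F_2^{k\times4k}$ and a uniform subset $J$ of its column indices. Fix a non-zero vector in $\mathbb F_2^k$. Each column, independently with probability $3/4$, is either outside $J$ or orthogonal to this vector. So the columns in $J$ fail to span $\mathbb F_2^k$ with probability at most
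$$2^k(3/4)^{4k}=(81/128)^k.$$
Fix a $B$ for which this bound holds over the choice of $J$.

Let $A\in\mathbb F_2^{\ell\times a}$ be block diagonal with $40$ copies of $B$, and let $R_h$ be the support of row $h$. Suppose that the columns of $A$ outside $S$ span $\mathbb F_2^\ell$. Then any pattern on $S$ extends to a solution of $f(u)=t$, for any $t$. Hence
$$2^{-a}|\mathrm{sh}(f^{-1}(t))|\ge1-40(81/128)^k=1-o(1).$$

The number of examples outside the memory is $m_0\le1+a+\ell2^{4k}=O(m^{0.56})$. Since $e^{\ell/8}\ge m$, we can take $|T|=m-m_0$. The dimension $1+a+\ell$ and the margin are as claimed, and Lemma 5 gives item (1).

By the same lemma, in any representation of $\mathcal H_\gamma(X)$ we have $F_t\supseteq f^{-1}(t)$, and every $L_{u,\emptyset}$ is separable. Corollary 8 gives item (2). ∎

## Appendix B. Analysis of the Extensions

### B.1 Randomized Maps

We use the inequality of Pajor (1985): every set $F$ of sign vectors satisfies $|\mathrm{sh}(F)|\ge|F|$.

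**Proof of Theorem 2** Use the parity pool with $\ell=\lceil8\ln m\rceil$, $a=r\ell$, and disjoint sets $R_h$ of size $r$. There are $1+a+\ell2^r=O(m^{0.7})$ examples outside the memory. We can thus reach a total of $m$ examples with $|T|=(1-o(1))m$. Item (1) follows from Lemma 5.

Fix a value of $\bar X$. Let $G_t=F_t\cap f^{-1}(t)$, and let $\rho_t=|G_t|/2^{a-\ell}$ be its density in $f^{-1}(t)$. Suppose that $J$ consists of one index from each block. Deleting the coordinates in $J$ is injective on $f^{-1}(t)$. By Pajor's inequality, $G_t$ therefore shatters at least $|G_t|$ sets disjoint from $J$. Summing over the $r^\ell$ choices of $J$ gives
$$\sum_{S\in\mathrm{sh}(G_t)}\ \prod_{h=1}^\ell|R_h\setminus S|\ \ge\ r^\ell\rho_t2^{a-\ell}.$$

Let $S\subseteq[a]$ be uniform, and put $\Lambda=\prod_h(2|R_h\setminus S|/r)$. The last inequality says that $\mathbb E[\Lambda\cdot\mathbf 1[S\in\mathrm{sh}(G_t)]]\ge\rho_t$. The sizes $|R_h\setminus S|$ are independent binomial variables, so $\mathbb E[\Lambda^2]=(1+1/r)^\ell\le e\,m^{8/r}$. By the Cauchy–Schwarz inequality,
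$$2^{-a}|\mathrm{sh}(F_t)|\ge2^{-a}|\mathrm{sh}(G_t)|\ge\rho_t^2\,m^{-8/r}/e.$$

Let $\rho$ be the average of the $\rho_t$. By Corollary 8 and convexity of the square, for large $m$,
$$\mathrm{OPT}(\bar X)+1\ge|T|\rho^2m^{-8/r}/e\ge\rho^2m^{1-8/r}/3.$$
Thus $\mathrm{OPT}(\bar X)<K$ implies $\rho\le\sqrt{3K/m^{1-8/r}}$.

Finally, $\rho$ is the probability that a uniform member of $\{L_{u,f(u)}:f(u)\in T\}\subseteq\mathcal H_\gamma(X)$ is separable on $\bar X$. Averaging over $\bar X$ shows that some member satisfies item (2). ∎

### B.2 Slack in the Margin

**Proof of Theorem 3** Let $\eta=1/(2s\ell^{3/2})$, $E=5s^2\ell^2$ and $T=\{\pm1\}^\ell$. Write $v=(b,y,y',z)$ with $y,y',z\in\mathbb R^\ell$. For $h\in[\ell]$ and $\sigma,\sigma'\in\{\pm1\}$, put
$$g_{h,\sigma,\sigma'}(v)=b+\sigma y_h+\sigma'y'_h+\sigma\sigma'z_h.$$
The examples are given by the following forms.

1. *Addresses:* $\eta y_h$ and $\eta y'_h$, for $h\in[\ell]$.
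2. *Memory:* $\eta b-\sum_h(b-t_hz_h)$, for $t\in T$.
3. *Anchor (fixed):* $b$.
4. *Chains (fixed):* $(1-\frac iE)b+\frac iE(g_{h,\sigma,\sigma'}(v)+\eta b)$, for all $h,\sigma,\sigma'$ and $i\in[E]$.

All the forms have norm at most $3\ell$, and we divide them by $3\ell$ to obtain $X$. Since $\gamma=\eta/(6\ell^{3/2})$, a labeling has margin $\gamma$ exactly when some $v$ with $\|v\|\le2\sqrt\ell$ gives all forms the correct signs and absolute values at least $\eta$. For margin $\gamma/s$, the threshold is $\eta/s$.

We first prove the lower bound. For $u,u'\in\{\pm1\}^\ell$, let $t_h=u_hu'_h$ and $v=(1,u,u',t)$. Then $\|v\|\le 2\sqrt\ell$ and
$$g_{h,\sigma,\sigma'}(v)=(1+\sigma u_h)(1+\sigma'u'_h)\ge0,$$
so all fixed forms are at least $\eta$. Memory form $t$ equals $\eta$, and the others are at most $\eta-2\le-\eta$. Hence $L_{(u,u'),t}\in\mathcal H_\gamma(X)$.

In any representation, $F_t$ therefore shatters the $3^\ell$ sets that contain at most one index from each address pair. Corollary 8 applies with $M\ge2^\ell3^\ell/4^\ell=(3/2)^\ell$.

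For the upper bound, let $v$ witness margin $\gamma/s$. After querying the anchor we may assume $0<b\le2\sqrt\ell$. Along a chain, starting at the anchor, consecutive forms differ by a form of norm at most $2/E$. Their values differ by at most $4\sqrt\ell/E<2\eta/s$, so they have the same sign. All chain examples are thus positive. In particular, $g_{h,\sigma,\sigma'}(v)+\eta b>0$ for all $h,\sigma,\sigma'$.

Suppose that memory example $t$ is positive. The two inequalities with $\sigma\sigma'=-t_h$ give
$$|y_h-t_hy'_h|<b-t_hz_h+\eta b.$$
Summing over $h$ and using the memory form, we get
$$\sum_h|y_h-t_hy'_h|<(\ell+1)\eta b\le2/s.$$
The address forms give $|y_h|,|y'_h|\ge1/s$. Hence $y_h$ and $t_hy'_h$ have the same sign for every $h$, and the address determines $t$. It suffices to query the anchor, the address, and one memory example. ∎

## Appendix C. Analysis of General Classes

### C.1 The Upper Bound

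**Proof of item (1) of Theorem 4** Let $N=|\mathcal C|$. If $N=1$, a one-dimensional representation has $\mathrm{OPT}=1$, so assume $N\ge2$. Two examples with $L(i)=L(i')$ for every $L\in\mathcal C$ can share a point. We may therefore assume $m\le2^N$.

*The partition.* Call a set $I$ of examples *balanced* if, for all $L,L'\in\mathcal C$, their agreement set and their disagreement set in $I$ are each either empty or of size at least $|I|/(2N)$.

Every non-empty $I$ has a balanced subset of at least half its size. To find it, repeatedly delete an agreement or disagreement set that violates the condition. Each deletion removes less than a $1/(2N)$ fraction of the examples. It also reduces the number of restrictions of members of $\mathcal C$, counted up to sign. So there are fewer than $N$ deletions.

It follows that the examples can be partitioned into at most $N+1$ balanced sets. We represent these in orthogonal subspaces and learn them separately. It suffices to achieve $\mathrm{OPT}=O(N^6)$ on each.

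*The representation.* Fix a balanced set $I$. Let $c_1,\dots,c_{N'}$ be the distinct restrictions of $\mathcal C$ to $I$ up to sign, and put $W=3N^2$. Order $I$ as $1,\dots,|I|$ so that the following holds:

$(*)$ For $j\ne j'$, any $W$ consecutive positions contain both an agreement and a disagreement of $c_j$ and $c_{j'}$.

Such an order exists, since a random order fails with probability at most $2^NN^2e^{-W/(2N)}<1$. Set $\bar x_i=(c_j(i)N^{2ij})_{j\le N'}$. The labeling $\pm c_j$ is separated by $\pm e_j$.

*The separable labelings.* Fix a separator $w$, and put $\alpha_j(i)=|w_j|N^{2ij}$. Say that $j$ *dominates* position $i$ if $\alpha_j(i)>\sum_{j'\ne j}\alpha_{j'}(i)$. The label of $i$ is then $\mathrm{sgn}(w_j)c_j(i)$. The positions dominated by $j$ form an interval, because $i\mapsto\sum_{j'\ne j}|w_{j'}|N^{2i(j'-j)}$ is convex.

At an undominated position, the two largest values $\alpha_j(i)$ are positive and within a factor $N-1$ of each other. For a given pair $j,j'$, their ratio changes monotonically by a factor of at least $N^2$ per step. Each pair thus accounts for at most one position, and at most $N^2/2$ positions are undominated.

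*The learner.* Cut $I$ into consecutive blocks of length $4N^3$, and query all positions that are left over. Say that a block has *type* $j$ if its labeling equals $c_j$ or $-c_j$.

Every block contains at least $NW$ dominated positions, so some $j'$ dominates $W$ consecutive positions in it. If the block has type $j$, then $(*)$ gives $j'=j$, and the block reveals $\mathrm{sgn}(w_j)$. Consequently, if two blocks have type $j$, then $j$ dominates all positions between them, and the labels of these positions are known.

The learner queries the first and last blocks in full. If they have a common type, or no block lies between them, it is done. Otherwise it queries the middle block and recurses on both halves.

A range is split only if it contains an undominated position or the last position of a dominated interval. There are at most $N^2/2+N\le N^2$ such positions. Each lies in at most two ranges of a given depth, and the depth is $O(N)$. The learner therefore queries $O(N^3)$ blocks, or $O(N^6)$ labels. This proves $\mathrm{LIN}(\mathcal C)=O(N^7)$.

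*The size of the class.* If $Q(\mathcal C)\le q$, then $N\le2^q$. For $\mathcal C\subseteq\mathcal H_\gamma(X)$ we count by mistakes, as in Ben-David et al. (2009). Let the Perceptron predict each answer received by an optimal learner. It makes at most $1/\gamma^2$ mistakes (Novikoff, 1962). The set of rounds with a mistake determines all the answers, and hence the target. For $q\ge1/\gamma^2$ this gives
$$N\le\sum_{i\le1/\gamma^2}\binom{\lfloor q\rfloor}{i}\le(e\gamma^2q)^{1/\gamma^2}.$$
∎

### C.2 The Lower Bound

We use the Poincaré–Miranda theorem (Miranda, 1940). It states that continuous functions $\phi_1,\dots,\phi_D$ on $[0,1]^D$ have a common zero if each $\phi_k$ is non-positive on the face $\tau_k=0$ and non-negative on the face $\tau_k=1$.

**Lemma 9** *Let $J_1,\dots,J_D$ be disjoint non-empty finite sets with union $J$, and let $P\subseteq\mathbb R^J$ be convex. Suppose that for every $(j_1,\dots,j_D)\in J_1\times\dots\times J_D$, some point of $P$ is non-positive outside $\{j_1,\dots,j_D\}$. Then some point of $P$ is, on each $J_k$, either entirely non-negative or entirely non-positive.*

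**Proof** Replacing $P$ by the convex hull of the given points, we may assume that it is compact. For $\sigma\in\{0,1\}^D$, let $O^\sigma$ be the closed orthant that is non-negative on $J_k$ if $\sigma_k=1$, and non-positive on $J_k$ if $\sigma_k=0$.

Suppose that $P$ misses every $O^\sigma$. Strict separation gives a vector $\psi^\sigma$ whose inner product is negative with every point of $P$, and non-negative with every point of $O^\sigma$. The second property means that $\psi^\sigma\in O^\sigma$. For $\tau\in[0,1]^D$, define
$$\psi(\tau)=\sum_\sigma\Big(\prod_{k:\sigma_k=1}\tau_k\prod_{k:\sigma_k=0}(1-\tau_k)\Big)\psi^\sigma,\qquad\phi_k(\tau)=\max_{j\in J_k}\psi(\tau)_j.$$
As a convex combination of the $\psi^\sigma$, the vector $\psi(\tau)$ has a negative inner product with every point of $P$.

The functions $\phi_k$ satisfy the Poincaré–Miranda conditions. At a common zero, $\psi(\tau)$ is non-positive everywhere, and vanishes at some $j_k\in J_k$ for each $k$. The point of $P$ given for $(j_1,\dots,j_D)$ then has a non-negative inner product with $\psi(\tau)$, a contradiction. ∎

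**Proof of item (2) of Theorem 4** Let $D=\lfloor1/(25\gamma^2)\rfloor$, so that $D\ge1$ and $D\ge1/(50\gamma^2)$. Let $p$ be the largest prime with $2Dp^2\le q$.

The address examples are indexed by $[D]\times\mathbb F_p^2\times\{0,1\}$, and there are no fixed examples. A *flag* is a pair $(\xi,\lambda)$, where $\lambda$ is a non-vertical line in $\mathbb F_p^2$ and $\xi\in\lambda$. Let $T$ be the set of $D$-tuples of flags, so that $|T|=p^{3D}$. For $t=((\xi_k,\lambda_k))_{k\le D}$, put
$$\Gamma_k=\{k\}\times\{\xi_k\}\times\{0,1\},\qquad J_k=\{k\}\times(\lambda_k\setminus\{\xi_k\})\times\{0,1\}.$$
The class $\mathcal C$ consists of all $L_{u,t}$ for which the positive set of $u$ is $\bigcup_k(\Gamma_k\cup\{j_k\})$, for some $j_k\in J_k$.

The address determines $t$. Indeed, in group $k$ the point $\xi_k$ is the only one with two positive copies, and together with $j_k$ it determines $\lambda_k$. Hence $Q(\mathcal C)\le2Dp^2\le q$.

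Each $L\in\mathcal C$ has $3D+1$ positive labels. Let $e_0,e_1,\dots,e_m$ be orthonormal, and take
$$x_i=\frac{2e_i-e_0}{\sqrt5},\qquad w=\frac{e_0+\sum_{i:L(i)=1}e_i}{\sqrt{3D+2}}.$$
The margin is $1/\sqrt{5(3D+2)}\ge1/(5\sqrt D)\ge\gamma$, so $\mathcal C\subseteq\mathcal H_\gamma(X)$.

Now fix a representation of $\mathcal C$ and some $t\in T$, and let $J=\bigcup_kJ_k$. Consider the points of $P_t$ that are positive on $\bigcup_k\Gamma_k$ and negative on all other coordinates outside $J$. Their projection onto $\mathbb R^J$ satisfies the hypothesis of Lemma 9. So $P_t$ meets a closed orthant whose positive set in each group $k$ is $\Gamma_k$ or $\Gamma_k\cup J_k$.

The first of these sets depends only on the point $\xi_k$, and the second only on the line $\lambda_k$. Over all $t$, there are thus at most $(2p^2)^D$ such orthants. One of them meets at least $p^{3D}/(2p^2)^D=(p/2)^D$ of the sets $P_t$. Lemma 7 gives $\mathrm{LIN}(\mathcal C)\ge(p/2)^D-1$.

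By Bertrand's postulate and $\gamma^2q\ge32$,
$$\frac p2\ge\frac14\sqrt{\frac q{2D}}\ge\frac14\sqrt{12.5\,\gamma^2q}\ge2(\gamma^2q)^{1/4}.$$
Therefore $\mathrm{LIN}(\mathcal C)\ge(\gamma^2q)^{D/4}\ge(\gamma^2q)^{1/(200\gamma^2)}$. ∎
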